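\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\title{Rounding Unbalanced 2D Transportation\\ to Non-Overlapping Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced optimal transport is used in circuit design to spread rectangular cells over a die, but it treats them as a fluid.
We study how far the cells must move from a transport plan to become disjoint, for cells of sides at most $1$ and a rectangular die without obstacles.
For cells of height $1$, a constant distance suffices even at full density, if the die is widened by $1$ and neither of its sides exceeds the square of the other.
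For arbitrary rectangles at density $1-\eps$, shelf packing gives distance $\Oh(1/\eps)$.
We achieve $\Oh(\eps^{-1/2-\delta})$ in polynomial time for every fixed $\delta>0$, staying inside the die when it is large enough.
We prove that the exponent $1/2$ is optimal.
\end{abstract}

\section{Introduction}

Optimal transport moves a material that can be divided at will.
In electronic circuit design, it is applied to objects that cannot.
The sources are rectangular cells, the sinks are small regions of the die, and the problem is unbalanced because the die is larger than the cells.
The transport plan must then be \emph{legalized}: each cell needs one position, and no two cells may overlap.

On a line this step is free.
Gouvine~\cite{gouvine} solves 1D unbalanced optimal transport (UOT) in time $\Oh(n\log n)$ for the placement tool Coloquinte.
His positional encoding gives each source an interval of the available capacity, so for a row of sites the solution is already a placement.
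He leaves two dimensions to future work.
There, a question comes before that of speed: is a transport plan close to any placement at all?

This paper answers it for rectangular dies without obstacles.
Scale the axes so that all cells have sides at most $1$, and consider any plan of density at most $1-\eps$.
We select for each cell one of its sinks, without increasing the total cost, and place the cell within the following distance of that sink.

\begin{center}
\begin{tabular}{llll}
\hline
Cells (widths are arbitrary) & Distance achieved & Lower bound & Theorems\\
\hline
Height $1$, even for $\eps=0$ & $\Oh(1)$ & & \ref{thm:rows}\\
$k\geq2$ heights, reciprocals of integers & $\Oh(\sqrt{k/\eps})$ & $\Omega(\eps^{-1/2})$ & \ref{thm:mixed}, \ref{thm:lower}\\
Arbitrary heights & $\Oh(\eps^{-1/2-\delta})$, any fixed $\delta>0$ & $\Omega(\eps^{-1/2})$ & \ref{thm:main}, \ref{thm:lower}\\
\hline
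\end{tabular}
\end{center}

In the first two lines the die is widened by $1$, and neither of its sides may exceed the square of the other.
The second line needs sides of order at least $\sqrt{k/\eps}$.
In the third, the placement stays in the die if its sides are of order at least $\eps^{-3/2-\delta}$.

The first line gives a constant additive approximation for minimum-displacement legalization of standard cells (Corollary~\ref{cor:approx}).
The third is our main result.
It rests on a packing theorem: from any sufficient supply of small rectangles, one can fill a box of size $(N\pm\Oh(1))\times(N\pm\Oh(1))$ leaving an empty area of only $\Oh(N^\delta)$ (Theorem~\ref{thm:block}).

\section{Prior work}

Fast algorithms for 1D UOT are given in~\cite{aggarwal,gouvine}.
Legalization is solved exactly for one or two rows when the order of the cells is fixed~\cite{kahng,hougardy}.
For identical objects on a grid of sites it is an assignment problem~\cite{parani}.
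With different widths it contains bin packing, and is strongly NP-hard.
Practical methods use network flows~\cite{brenner} or greedy row assignment~\cite{abacus} and are evaluated experimentally.
We know of no constant additive guarantee for them.

Shmoys and Tardos~\cite{st} round a transport plan with an excess of one cell per sink, but this excess can accumulate along a row.
Controlling the accumulation is similar to minimizing maximum flow time on unrelated machines, where the roundings of~\cite{bk} and~\cite{brs} lose $\Oh(\log n)$ and $\Oh(\sqrt{\log n})$ job sizes.
We obtain a constant by using the fact that neighboring rows are close.
The proof combines Beck--Fiala rounding~\cite{bf}, list scheduling~\cite{graham}, and the principle that small discrepancy on dyadic boxes gives a bounded flow, which comes from Laczkovich~\cite{laczkovich} and Marks and Unger~\cite{mu}.

For arbitrary rectangles, shelf packing~\cite{mm,cgjt} fills an $L\times L$ square with waste $\Oh(L)$.
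Cutting the die into such squares gives distance $\Oh(1/\eps)$, the best earlier bound that we know.
No method that packs these squares separately does better: for integer $L$, axis-parallel squares of side just above $L/(L+1)$ waste $\Omega(L)$ in each.
In a prescribed container, tilting the pieces helps~\cite{eg}, but the waste remains polynomial in $L$~\cite{rv}.
We do not tilt the cells. We let each container choose its size up to a constant.

Two further ideas are borrowed.
Finding equal subset sums with the sunflower lemma~\cite{er} is due to Erd\H{o}s and S\'ark\"ozy~\cite{es}.
Our containers form a perturbed Pythagorean tiling, whose relative positions are those of a sequence pair~\cite{murata}.

\section{Algorithm}

We first state the problem and two basic tools, then treat cells arranged in rows.
For arbitrary rectangles, we assemble the cells into large, almost full blocks, and give an encoding of positions under which blocks of slightly different sizes fit together.
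We end with the complexity and the lower bound.

\subsection{Problem statement}

There are $n$ cells. Cell $i$ is an axis-parallel rectangle with sides in $(0,1]$ and area $a_i$.
The die is $[0,W]\times[0,H]$, with $W$ and $H$ integers, and is divided into unit squares called \emph{bins}.
For arbitrary real costs $c_{ib}$ and $0\leq\eps<1$, the 2D UOT is
\begin{align}
&\text{minimize} && \sum_{i,b}c_{ib}x_{ib}\\
&\text{subject to} && \sum_b x_{ib}=1 && \text{for each cell } i\\
&&& \sum_i a_ix_{ib}\leq 1-\eps && \text{for each bin } b\\
&&& x_{ib}\geq0 .
\end{align}
It is a transportation problem in the variables $a_ix_{ib}$.
We call any feasible $x$ a \emph{plan of density $1-\eps$}.
The \emph{load} of a set $Z$ of bins is $\sum_{b\in Z}\sum_i a_ix_{ib}$.

\begin{definition}
A \emph{legal placement} translates the cells so that their interiors are disjoint.
It \emph{follows $x$ within $\Delta$} if there are bins $b(i)$ with
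\begin{equation}\label{eq:follow}
x_{i,b(i)}>0 \text{ for all } i, \qquad \sum_i c_{i,b(i)}\leq\sum_{i,b}c_{ib}x_{ib},
\end{equation}
such that the centers of cell $i$ and of $b(i)$ differ by at most $\Delta$ in each coordinate.
\end{definition}

The \emph{waste} of a packing in a container is the area left uncovered.

\subsection{Properties}

The first lemma uses no geometry, and holds for any finite set of sinks in place of the bins.

\begin{lemma}\label{lem:round}
Let $\mathcal P_0,\dots,\mathcal P_m$ be partitions of the bins, and let $\lambda_k=2(k+1)(k+2)$.
There is an assignment $b(i)$ satisfying \eqref{eq:follow} whose load on each part of $\mathcal P_k$ is within $\lambda_k$ of that of $x$.
For a single partition, the error is at most $4$.
\end{lemma}

\begin{proof}
Suppose that $M>0$ variables are fractional.
Call a part of $\mathcal P_k$ active if it holds more than $\lambda_k$ of them.
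There are at most $M\sum_{k\leq m}1/\lambda_k<M/2$ active parts.
A cell with a fractional variable has at least two, so there are at most $M/2$ such cells.
Hence some nonzero change of the fractional variables preserves the sum for each cell and the load of each active part.
Choose its sign so that the cost does not increase, move until a variable reaches $0$ or $1$, and repeat.

The load of a part changes only once it is inactive.
From then on at most $\lambda_k$ of its variables change, each by at most $1$, and $a_i\leq1$.
\end{proof}

\begin{lemma}[Shelf packing~\cite{mm,cgjt}]\label{lem:shelf}
For $L>1$, cells of total area at most $(L-1)^2$ fit in an $L\times L$ square.
\end{lemma}

\begin{proof}
Fill shelves of length $L$ by decreasing height.
Each shelf but the last holds an area of at least $L-1$ times the height of the next.
The total height is therefore at most $1+(L-1)^2/(L-1)=L$.
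\end{proof}

\subsection{Cells arranged in rows}

\begin{theorem}\label{thm:rows}
Suppose that all cells have height $1$, that $W\leq H^2$ and that $H\leq W^2$.
Every plan of density $1$ is followed within an absolute constant by a legal placement in the rows of $[0,W+1]\times[0,H]$.
\end{theorem}

\begin{proof}
Let $K$ be a large integer constant, and suppose first that $W,H\geq K$.
Cut $[0,W]$ into $2^p$ intervals and $[0,H]$ into $2^q$ intervals, all of integer length in $[K,2K]$.
This divides the die into \emph{tiles}.
For $0\leq k\leq m=\max(p,q)$, let $\mathcal P_k$ be the partition into boxes of $2^{\min(k,p)}\times2^{\min(k,q)}$ tiles.
Apply Lemma~\ref{lem:round}, and let $e(T)$ be the new load of tile $T$ minus its load in $x$.

\emph{The errors can be routed by a bounded flow.}
Let $e_k$ be the function on tiles obtained by averaging $e$ over each box of $\mathcal P_k$, so that $e_0=e$ and $e_m=0$.
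On a box of $\mathcal P_{k+1}$ with $\alpha\times\beta$ tiles, $e_k-e_{k+1}$ has sum zero and absolute value at most $M=8\lambda_k/(\alpha\beta)$.
We equalize it along each horizontal line of tiles, with flows of at most $2M\alpha$, then cancel it along each vertical line, with flows of at most $M\beta$.
Summing over $k$, we obtain a flow between adjacent tiles whose net outflow at $T$ is $e(T)$, and whose values are at most
\[
F=16\sum_{k<m}\lambda_k2^{-\min(k+1,p,q)}=\Oh\bigl(1+m^32^{-\min(p,q)}\bigr).
\]
The assumption on $W$ and $H$ gives $m\leq2\min(p,q)+2+\log_2K$, so $F=\Oh(\log^3K)$.
We fix $K$ so that $K^2-4\geq2(F+1)$.

\emph{The vertical flow can be carried by whole cells.}
Add dummy cells of height $1$ to each tile $T$, so that it holds an area of exactly $|T|+e(T)\geq K^2-4$.
This is possible because its load in $x$ is at most its area $|T|$.
Call a horizontal line of tiles a \emph{band}.
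Sweep each boundary between two bands from left to right.
At each pair of tiles, move cells across the boundary, one at a time, until the net area moved up since the start of the sweep is within $1/2$ of the net upward flow so far.
This takes an area of at most $F+1$ from one of the two tiles.
Each tile can thus serve both of its boundaries from its original cells, and no cell moves twice.

Consider now a band of $r$ rows, and let $\xi_t$ be the right end of its $t$-th tile.
Its first $t$ tiles hold an area of $r\xi_t$, plus the flow from tile $t$ to tile $t+1$, up to an error of $1$.
This is within $F+1$ of $r\xi_t$, and the whole band holds at most $rW+1$.

\emph{Each band can be filled greedily.}
Take its cells tile by tile from the left, and append each one to the currently shortest row.
The row lengths always differ by at most $1$.
A cell of tile $t$ therefore starts within $1+(F+1)/r$ of the interval $[\xi_{t-1},\xi_t]$, and lies within a constant of its bin.
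A cell of width $w$ ends at most at $(rW+1-w)/r+w\leq W+1$.
We then discard the dummy cells.

If $\min(W,H)<K$, both sides are less than $K^2$.
We give each cell the cheapest bin that it uses, and fill the whole die greedily as one band.
\end{proof}

The extra width cannot be reduced to any constant $\theta<1$.
Take cells of width $w$ with $(W+\theta)/(W+1)<w<1$.
A row of length $W+\theta$ holds only $W$ of them, while a plan holds $\lfloor WH/w\rfloor$.
This exceeds $WH$ when $W=H$ is large and $w$ is close to its lower limit.

In minimum-displacement legalization, cell $i$ has a desired center $u_i$ and a weight $\omega_i>0$, with $\sum_i\omega_i=1$.
A placement with centers $z_i$ has displacement $(\sum_i\omega_i\lVert z_i-u_i\rVert^p)^{1/p}$, for the Manhattan or Euclidean norm and $1\leq p\leq\infty$.

\begin{corollary}\label{cor:approx}
Under the assumptions of Theorem~\ref{thm:rows}, suppose that the die admits a legal placement, and let $\mathrm{OPT}$ be the least displacement of one.
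We can find in polynomial time a legal placement in the rows of $[0,W+1]\times[0,H]$ with displacement at most $\mathrm{OPT}+\Oh(1)$.
\end{corollary}

\begin{proof}
Identify each bin with its center and take $c_{ib}=\omega_i\lVert b-u_i\rVert^p$.
An optimal placement gives a plan, in which $x_{ib}$ is the fraction of cell $i$ lying in $b$.
By Minkowski's inequality its cost is at most $(\mathrm{OPT}+2)^p$.
Apply Theorem~\ref{thm:rows} to an optimal plan, and use Minkowski's inequality again.
For $p=\infty$, use a plan that minimizes the largest $\lVert b-u_i\rVert$ with $x_{ib}>0$.
\end{proof}

Some cells span several rows.
Taking a common multiple of the heights as the vertical unit, we may assume that each height is the reciprocal of an integer.

\begin{theorem}\label{thm:mixed}
Suppose that the heights take $k$ values, all reciprocals of integers.
Let $\eps>0$ and $L=\lceil\sqrt{(k+4)/\eps}\rceil$, and suppose that $L\leq W\leq H^2$ and $L\leq H\leq W^2$.
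Every plan of density $1-\eps$ is followed within $\Oh(L)$ by a legal placement in $[0,W+1]\times[0,H]$, in which the bottom of each cell is at a multiple of its height.
\end{theorem}

\begin{proof}
Cut the die into rectangles $Z$ with integer sides in $[L,2L]$, and apply Lemma~\ref{lem:round} to this partition.
In each $Z$, sort the cells of height $1/j$ by decreasing width and stack them $j$ at a time.
Regard each stack as a cell of height $1$, as wide as its widest member.
Its area is at most the area of the members of the previous stack, or at most $1$ if it is the first.
The stacks of $Z$ thus have area at most $(1-\eps)|Z|+4+k\leq|Z|$.
Spread each stack uniformly over $Z$ and apply Theorem~\ref{thm:rows}.
\end{proof}

\subsection{Blocks with little waste}

We now allow arbitrary heights.
In this subsection and the next, $0<\delta\leq1/4$ is fixed, and constants may depend on it.

A shelf of length $\ell$ whose heights vary by $\sigma$ can waste an area of order $\ell\sigma$.
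We almost remove the factor $\ell$ by superposing a constant number of shelves whose heights compensate each other.
We need two lemmas on sums.

\begin{lemma}\label{lem:sums}
For all integers $d,k\geq1$ there is a constant $C$ with the following property.
Let $q\geq2$ be an integer and $0<\eta\leq1$.
Any list of at least $Cq\eta^{-d/k}$ points in a cube of side $\sigma$ in $\mathbb R^d$ contains $q$ disjoint sublists, of exactly $k!$ points each, whose sums differ by at most $\eta\sigma$ in each coordinate.
\end{lemma}

\begin{proof}
We may assume that the cube is $[0,1]^d$.
Form $k\cdot k!$ disjoint batches of equal size $P$, as large as possible.
Cut $[0,k]^d$ into at most $(2k\cdot k!/\eta)^d$ cubes of side at most $\eta/k!$.
In each batch, one cube contains the sums of at least
\[
(P/k)^k\bigl(\eta/(2k\cdot k!)\bigr)^d>k!\,(q-1)^k
\]
subsets of size $k$, if $C$ is large enough.
The sunflower lemma~\cite{er} states that any family of more than $k!(q-1)^k$ sets of size $k$ contains $q$ sets whose pairwise intersections are all equal.
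Removing this intersection leaves $q$ disjoint sets of a common size $c\in\{1,\dots,k\}$, with sums within $\eta/k!$ of each other.
Some value $c$ occurs in at least $k!$ batches.
Take $k!/c$ of these batches, and for each $j\leq q$ unite their $j$-th sets.
\end{proof}

The \emph{variation} of an array $(y_{ij})$ is $\sum_{i,j}|y_{i,j+1}-y_{ij}|$.

\begin{lemma}\label{lem:array}
There are an integer $g\geq2$ and a constant $C$, depending only on $\delta$, with the following property.
For any $m\geq1$, from any list of at least $Cm^{1+\delta}$ numbers in an interval of length $\sigma$, we can form an array with $g$ rows and $m$ columns, using each member at most once, whose column sums differ by at most $\sigma/m$ and whose variation is at most $Cm^\delta\sigma$.
\end{lemma}

\begin{proof}
Set
\[
t=\lceil1/\delta\rceil,\quad k=\lceil t/\delta\rceil,\quad G=k!,\quad g=G^t,\quad q=\lceil m^{1/t}\rceil+1,\quad \eta=1/(tgm).
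\]
Let $P=\Oh(qm^{1/k})$ be the list length required by Lemma~\ref{lem:sums} for $d=1$.
We show by induction on $s$ that any $P^s$ numbers in an interval of length $\sigma$ yield a $G^s\times q^s$ array whose column sums differ by at most $s\eta G^s\sigma$ and whose variation is at most $sqG^s\sigma$.
For $s=0$ this is trivial.

Given $P^{s+1}$ numbers, sort them and cut them into $P$ consecutive groups of size $P^s$.
The groups lie in intervals whose lengths add up to at most $\sigma$.
Build an array from each group and record its least column sum.
These values lie in an interval of length $G^s\sigma$.
Lemma~\ref{lem:sums} gives $q$ disjoint sets of $G$ arrays whose recorded values have totals within $\eta G^s\sigma$ of each other.
Stack the arrays of each set, and put the $q$ stacks side by side.

The column sums now differ by at most $\eta G^s\sigma+s\eta G^s\sigma$.
The variation is at most $sqG^s\sigma$ inside the stacks, and at most $G^{s+1}\sigma$ at each of the $q-1$ junctions.
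This completes the induction.

Take $s=t$ and keep the first $m$ columns.
We have $q=\Oh(m^\delta)$ and $P^t=\Oh(m^{1+t/k})=\Oh(m^{1+\delta})$.
\end{proof}

\begin{lemma}\label{lem:plank}
There are an integer $g$ and a constant $C$, depending only on $\delta$, with the following property.
Let $1\leq\ell\leq N$ and $h\geq0$.
Consider rectangles of width at most $1$, with total width at least $CN^\delta\ell$ and with heights in $[h,h+\sigma]$.
Some of them can be packed in a rectangle, called a \emph{plank}, whose width is within $C$ of $\ell$, whose height is in $[gh,g(h+\sigma)]$, and whose waste is at most $C(N^\delta\sigma+h/N)$.
\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{lem:array} with exponent $\delta/4$.
Let $k=\lceil4g/\delta\rceil$ and $G=k!$.
Let $Q=\Oh(N^{\delta/4})$ be the list length required by Lemma~\ref{lem:sums} for $d=q=g$ and $\eta=1/N$.
Set
\[
u=gG+g+1,\qquad \nu=\lceil\ell/(gGu)\rceil,\qquad m=Q\nu .
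\]
Then $m^{1+\delta/4}=\Oh(N^\delta\ell)$ and $m^{\delta/4}=\Oh(N^\delta)$.

\emph{Choosing the heights.}
Sort the rectangles by height and cut the list into \emph{packets} of total width in $[3u+3,3u+4)$, discarding the remainder.
The \emph{level} of a packet is its greatest height.
Keep the $2gQ$ lowest packets in reserve.
For $C$ large enough, Lemma~\ref{lem:array} applies to the levels of the others.
It gives a $g\times m$ array of packets with variation $\Oh(N^\delta\sigma)$, whose column sums lie in $[T-\sigma/m,T]$, where $T\in[gh,g(h+\sigma)]$ is the largest of them.
Cut it into $Q$ \emph{pieces} of $\nu$ consecutive columns.

\emph{Choosing the rectangles.}
For each row of each piece, we build a line of rectangles in $\nu$ steps.
Step $j$ appends unused rectangles until the length of the line is in $[ju,ju+1)$.
For $1<j<\nu$, it draws from the lowest of the packets in columns $j-1$, $j$ and $j+1$ of that row.
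For $j\in\{1,\nu\}$, it draws from a new reserve packet.
A packet serves at most three steps, each of width less than $u+1$, so it does not run out.

\emph{Equalizing the lengths.}
Each piece has a vector of line lengths in $[\nu u,\nu u+1]^g$.
By Lemma~\ref{lem:sums}, there are $g$ disjoint sets of $G$ pieces whose vector sums $V_1,\dots,V_g$ agree within $1/N$.
Shift the rows of every piece in the $s$-th set cyclically by $s$ places.
Join these $gG$ pieces row by row, into $g$ lines that start at abscissa $0$ and have no horizontal gaps.
The length of a line is a sum of one coordinate of each $V_s$, and each coordinate index occurs once.
It is thus within $g/N$ of the sum of the coordinates of $V_1$, and the lengths differ by at most $2g/N$.

Let $(y_{ij})$ be the joined array of levels, with $m'=gG\nu\leq m$ columns, and renumber the steps accordingly.
Its column sums are still in $[T-\sigma/m,T]$.
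Its variation is $\Oh(N^\delta\sigma)$, since we added a constant number of junctions.
The rectangles of step $j$ in line $i$ satisfy:
\begin{itemize}
\item[(a)] their abscissas lie in $[(j-1)u,\,ju+gG]$;
\item[(b)] their heights are at most $y_{ij'}$ whenever $|j'-j|\leq1$.
\end{itemize}
At the junctions, (b) holds because the reserve packets are the lowest.
The longest line has length $\Lambda\in[m'u,m'u+gG]$, so $\Lambda=\ell+\Oh(1)$.

\emph{Packing.}
Drop the lines one after the other, each rectangle falling vertically until it meets the floor or an earlier rectangle.
The top of a rectangle is then at the total height of a chain of rectangles resting on each other, with at most one per line.
Such a chain lies in a vertical strip of width $g$.
Since $u-gG>g$, its step numbers differ by at most $1$, by (a).
By (b), its height is at most a column sum.
Everything therefore fits in a plank of size $\Lambda\times T$.

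\emph{Waste.}
Let $\phi_i(z)$ be the height of the rectangle of line $i$ at abscissa $z$.
For $z\in((j-1)u,ju)$, this rectangle belongs to step $j-1$ or $j$.
If it comes from the reserve, then $y_{ij}-\phi_i(z)\leq\sigma$, and this concerns $\Oh(1)$ pairs $(i,j)$.
Otherwise $y_{ij}-\phi_i(z)$ is at most the variation of row $i$ between columns $j-2$ and $j+1$, plus the range of the heights in the packet used.
The ranges of all packets add up to at most $\sigma$, and each is counted $\Oh(1)$ times.
The waste to the left of $m'u$ is thus
\[
\int_0^{m'u}\Bigl(T-\sum_i\phi_i(z)\Bigr)dz\leq m'u\,\frac{\sigma}{m}+\Oh(N^\delta\sigma)=\Oh(N^\delta\sigma).
\]
The rest of the plank has width at most $gG$.
Its empty height is at most $g\sigma$, plus $h$ for each line that has already ended.
Its waste is at most $g^2G\sigma+2g^2h/N$.
\end{proof}

Planks are long, but their lengths vary only by a constant.
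We can therefore apply the lemma again in the other direction.

\begin{theorem}\label{thm:block}
There is a constant $C$, depending only on $\delta$, with the following property.
Let $C\leq A,B\leq N$, and consider rectangles with sides at most $1$ and total area at least $CN^\delta AB$.
Some of them can be packed by translation, with waste at most $CN^\delta$, in a rectangle whose width is within $C$ of $A$ and whose height is within $C$ of $B$.
\end{theorem}

\begin{proof}
Let $g$ and $C_0\geq1$ be the constants of Lemma~\ref{lem:plank} for exponent $\delta/2$, and let $L=C_0N^{\delta/2}A/g$.
Sort the rectangles by decreasing height and cut the list into groups of total width in $[L,L+1)$, discarding the remainder.
Let $h_i$ and $h_i+\sigma_i$ be the least and greatest heights in group $i$, so that $\sum_i\sigma_i\leq1$.
All heights after group $i$ are at most $h_i$, so the total area is at most $(L+1)(1+\sum_ih_i)$.
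For $C$ large enough, this gives $\sum_ih_i\geq C_0N^{\delta/2}B$.

Each group yields a plank of width within $C_0$ of $A/g$ and of height in $[gh_i,g]$.
Divide vertical lengths by $g$ and exchange the roles of the axes.
The planks then satisfy the assumptions of Lemma~\ref{lem:plank}, with $\ell=B/g$, $h=A/g-C_0$ and $\sigma=2C_0$.
In the original coordinates, we obtain a rectangle with sides within $gC_0$ of $A$ and $B$, covered by planks except for an area of $\Oh(N^{\delta/2})$.

For $C$ large enough, plank $i$ has area at least $Ah_i/2$ and the rectangle has area at most $4AB$.
The planks used thus satisfy $\sum h_i\leq8B\leq8N$.
The waste inside them is at most $C_0(N^{\delta/2}\sum\sigma_i+\sum h_i/N)=\Oh(N^{\delta/2})$.
\end{proof}

\subsection{Positional encoding for arbitrary rectangles}

Two difficulties remain.
Theorem~\ref{thm:block} uses only some of the cells.
It also controls the sides only up to a constant, so that a fixed grid of containers would lose an area proportional to their perimeter.
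For the second difficulty, we position each row of blocks and each column of blocks independently, as on a line.

\begin{definition}
A \emph{planar positional encoding} is a pair of arrays $X_{ij}$, $Y_{ij}$, where $X$ is nondecreasing in both indices, and $Y$ is nonincreasing in $i$ and nondecreasing in $j$.
Its \emph{blocks} and \emph{pockets} are
\[
R_{ij}=[X_{i-1,j},X_{ij}]\times[Y_{i,j-1},Y_{ij}],\qquad
P_{ij}=[X_{ij},X_{i,j+1}]\times[Y_{i+1,j},Y_{ij}].
\]
\end{definition}

\begin{lemma}\label{lem:encoding}
The blocks and pockets have pairwise disjoint interiors.
\end{lemma}

\begin{proof}
Each of the following relations is immediate from monotonicity.
The block $R_{i'j'}$ is to the right of $R_{ij}$ if $i'>i$, $j'\geq j$, and above it if $i'\leq i$, $j'>j$.
The pocket $P_{i'j'}$ is to the right of $P_{ij}$ if $i'\geq i$, $j'>j$, and below it if $i'>i$, $j'\leq j$.
Up to exchange, this covers all pairs of the same kind.
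For $i'\leq i$, the block $R_{i'j'}$ is to the left of $P_{ij}$ if $j'\leq j$, and above it otherwise.
For $i'>i$, it is below $P_{ij}$ if $j'\leq j$, and to its right otherwise.
\end{proof}

For the first difficulty, we use blocks of decreasing sizes, until the remaining cells fit in a pocket.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a constant $C_\delta$ with the following property.
For arbitrary cells with sides at most $1$ and for $0<\eps<1$, every plan of density $1-\eps$ is followed by a legal placement within $\Delta=C_\delta\,\eps^{-1/2-\delta}$.
If $W,H\geq8\Delta/\eps$, the placement lies in the die.
\end{theorem}

\begin{proof}
We obtain the exponent $(1+\delta)/(2-4\delta)$ for $0<\delta\leq1/4$.
This suffices, since it tends to $1/2$ as $\delta\to0$.

\emph{The layout.}
Let $C\geq1$ be the constant of Theorem~\ref{thm:block}.
For an integer $m$ chosen below, set
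\[
a=100C,\qquad N=2^{m+1}a,\qquad K=4CN^\delta,\qquad \rho=\lceil\sqrt{8K}\rceil,\qquad r=\rho(m+1).
\]
Let $A_1\geq\dots\geq A_r$ list each of $2^ma,\dots,2a,a$ exactly $\rho$ times, and let $D=A_1+\dots+A_r$.
Extend $A_i$ with period $r$, and define $\xi_0=0$ and $\xi_i-\xi_{i-1}=A_i$.
For some $s\geq6C$ chosen below, we use
\[
X_{ij}=\xi_i+sj+e_{ij},\qquad Y_{ij}=\xi_j-si+f_{ij},\qquad |e_{ij}|,|f_{ij}|\leq3C .
\]
This is a planar positional encoding for every choice of the \emph{offsets} $e$ and $f$.
The sides of $R_{ij}$ are $A_i+e_{ij}-e_{i-1,j}$ and $A_j+f_{ij}-f_{i,j-1}$, and do not depend on $s$.

The \emph{district} $(\alpha,\beta)\in\mathbb Z^2$ consists of the blocks with $\alpha r<i\leq(\alpha+1)r$ and $\beta r<j\leq(\beta+1)r$, and of the pocket $P_{\alpha r+1,\beta r+1}$.
Suppose that each district in a finite rectangular range is given cells of total area at most $D^2$.
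We show that all of them can be packed.
By adding dummy cells, we assume that each area is exactly $D^2$.

\emph{Filling a district.}
Set $e=0$ on the left edge of the range and $f=0$ on its bottom edge.
Process the districts by increasing $\alpha+\beta$.
Inside a district, renumber the blocks so that $1\leq i,j\leq r$, and process them by decreasing $A_iA_j$, breaking ties by increasing $i+j$.
A block then comes after those to its left in its row and those below it in its column.
For block $(i,j)$, do the following.
\begin{enumerate}
\item Choose a target for $e_{ij}$. It is $0$ if $i<r$. If $i=r$, it is $-2C$ when $\sum_{j'<j}A_{j'}e_{rj'}\geq0$, and $2C$ otherwise.
\item Choose a target for $f_{ij}$ in the same way, using $\sum_{i'<i}A_{i'}f_{i'r}$ if $j=r$.
\item If the district has not stopped and its remaining cells have area at least $KA_iA_j$, apply Theorem~\ref{thm:block} with the sides given by the targets. The rectangle returned is $R_{ij}$, and determines $e_{ij}$ and $f_{ij}$.
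\item Otherwise the district \emph{stops}, or remains stopped. The block is left empty, and the offsets take their target values.
\end{enumerate}
The requested sides are within $5C$ of $A_i$ and $A_j$, so Theorem~\ref{thm:block} applies in step 3.
Each offset is within $C$ of its target, hence at most $3C$ in absolute value.

\emph{The blocks have the right total area.}
Consider the partial sums $E$ of $\sum_jA_je_{rj}$ along a run of $\rho\geq3$ equal values $A_j=A$.
Each term moves $E$ in the direction of zero by an amount between $CA$ and $3CA$, so $|E|$ becomes at most $\max(|E|-CA,3CA)$.
If $|E|\leq6CA$ at the start of the run, then $|E|\leq3CA$ at its end, which is the starting condition for the next run.
Hence $|\sum_{j=1}^rA_je_{rj}|\leq3Ca$.
The same bound holds on the top side, and on the left and bottom sides by the earlier districts.
Expanding the products and telescoping, we get
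\begin{equation}\label{eq:area}
\sum_{i,j}|R_{ij}|=D^2+\sum_jA_j(e_{rj}-e_{0j})+\sum_iA_i(f_{ir}-f_{i0})+\Oh(r^2)=D^2+\Oh(r^2).
\end{equation}

\emph{Few cells remain.}
Let $S$ be the area of the cells that are not packed in blocks.
If the district never stops, \eqref{eq:area} and the bound on the waste give $S=\Oh(r^2N^\delta)$.
If it stops at $(i,j)$, then $S<KA_iA_j$.
When $A_i=A_j=a$, this is $\Oh(N^\delta)$.
Otherwise at least $\rho^2$ later blocks $(i',j')$ have $A_{i'}A_{j'}=A_iA_j/2$.
They are empty, and each has area at least $A_iA_j/4$.
By \eqref{eq:area},
\[
S\geq\rho^2A_iA_j/4-\Oh(r^2)\geq2KA_iA_j-\Oh(r^2)\geq2S-\Oh(r^2),
\]
so $S=\Oh(r^2)$.
In all cases $S\leq C_1r^2N^\delta$, where $C_1$ depends only on $\delta$.

Take $s=6C+1+\sqrt{C_1r^2N^\delta}$.
The pocket has sides at least $s-6C$, so it holds the remaining cells by Lemma~\ref{lem:shelf}.
By Lemma~\ref{lem:encoding}, the placement is legal.

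\emph{Choice of the scale.}
We have $r=\Oh(N^{\delta/2}\log N)$, hence $rs=\Oh(N^{2\delta})$.
Also $D\geq N$ and $D=\Oh(N^{1+\delta})$.
Let $m\geq0$ be the least integer such that
\begin{equation}\label{eq:scale}
\eps D^2\geq2r^2s^2+8 .
\end{equation}
Then $N=\Oh(\eps^{-1/(2-4\delta)})$, $D=\Oh(\eps^{-(1+\delta)/(2-4\delta)})$ and $rs\leq D$.

\emph{Assigning the cells.}
The vectors $v=(D,-rs)$ and $v'=(rs,D)$ define a tiling of the plane by the tilted squares $Z_{\alpha\beta}=[\alpha,\alpha+1)v+[\beta,\beta+1)v'$, of area $D^2+r^2s^2$.
Every point of district $(\alpha,\beta)$ is within some $\Delta_0=\Oh(D)$ of every point of $Z_{\alpha\beta}$.

If $W,H\geq8\Delta_0/\eps$, let $\Phi$ shrink the die affinely onto $[\Delta_0,W-\Delta_0]\times[\Delta_0,H-\Delta_0]$.
Otherwise let $\Phi$ be the identity.
In both cases $\Phi$ changes each coordinate by at most $\Delta_0$, and multiplies areas by at least $1-\eps/2$.
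Split the bins along the sets $\Phi^{-1}(Z_{\alpha\beta})$, keeping their costs and dividing each $x_{ib}$ in proportion to area.
Since $1-\eps\leq(1-\eps/2)^2$, Lemma~\ref{lem:round} gives each of these sets cells of total area at most
\[
(1-\eps/2)(D^2+r^2s^2)+4\leq D^2,
\]
by \eqref{eq:scale}.
We pack them in district $(\alpha,\beta)$.
Each cell is then within $2\Delta_0+1$ of its bin.
In the first case it also lies within $\Delta_0$ of the shrunken die, hence in the die.
\end{proof}

\subsection{Complexity analysis and lower bound}

\begin{theorem}
For fixed $\delta$, the placements above are computed in a number of arithmetic operations polynomial in $n$, $WH$ and, for Theorem~\ref{thm:main}, $1/\eps$.
\end{theorem}

\begin{proof}
An optimal plan is a minimum cost flow, which is computed in strongly polynomial time~\cite{orlin}.
Lemma~\ref{lem:round} solves at most one linear system per variable.
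The remaining steps of Theorem~\ref{thm:rows} take $\Oh(n+WH\log(WH))$ operations, and Theorem~\ref{thm:mixed} adds one rounding and a sort.

In Lemma~\ref{lem:sums}, $k$ is a constant, so the subsets of size $k$ can be listed.
To find the sunflower, take a maximal family of disjoint sets.
If it has fewer than $q$ members, take the most frequent element of its union, and recurse on the sets that contain this element, with the element removed.
Lemma~\ref{lem:array} has recursion depth depending only on $\delta$, and works on disjoint groups.
Theorem~\ref{thm:main} builds polynomially many blocks from polynomially many cells.
\end{proof}

We now show that the exponent $1/2$ in Theorems~\ref{thm:mixed} and~\ref{thm:main} cannot be lowered, whatever the running time.

\begin{theorem}\label{thm:lower}
Let $\eps$ be small enough, and let $L=\lfloor\eps^{-1/2}/9\rfloor$.
There are arbitrarily large square dies, with square cells of sides $1$ and $1/2$ and a plan of density $1-\eps$, such that no legal placement follows the plan within $L/4$.
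This holds even if cells may leave the die.
\end{theorem}

\begin{proof}
Let $W=H$ be a multiple of $4L$, and cut the die into \emph{windows} of side $4L$.
In each row of bins, give the cells consecutive intervals of length $a_i/(1-\eps)\leq2$, until a length of less than $2$ remains.
The plan spreads each cell uniformly over its interval.
All cells have side $1$, except two of side $1/2$ in each window.
In coordinates relative to the window, these are the first cell that starts after abscissa $L$ in row $L$, and the first that starts after abscissa $3L$ in row $3L$.
The total area of the cells is at least $(1-\eps)W(W-2)$.

Suppose that a legal placement follows the plan within $L/4$.
Round the coordinates of all lower left corners down to multiples of $1/2$.
The placement remains legal, because all sides are multiples of $1/2$.
On the grid of \emph{pixels} of side $1/2$, a small cell now covers one pixel and a large cell covers $2\times2$ pixels.
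Each window meets exactly two small cells, within $L/3$ of $(L,L)$ and of $(3L,3L)$.

We claim that each window has an uncovered pixel.
Suppose not, and number the pixels so that the first small cell is $(0,0)$.
Its four neighbors belong to four different large cells.
Each of these covers one diagonal neighbor, so together they cover all four.
Up to a reflection in the horizontal axis, the cell on the right is $\{1,2\}\times\{0,1\}$, and then the cell below is $\{0,1\}\times\{-2,-1\}$.
The pixel $(2,-1)$ can now only be covered by $\{2,3\}\times\{-2,-1\}$.
Then $(3,0)$ can only be covered by $\{3,4\}\times\{0,1\}$, and so on to the right edge of the window.
We obtain two adjacent horizontal lines of large cells, staggered by one pixel.
The lower sides of all these cells have ordinates of the same parity.

By the same argument, two adjacent vertical lines of large cells run from the second small cell to the bottom of the window.
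They are staggered too, so the ordinates in one line and in the other have opposite parities.
Both vertical lines cross the horizontal lines, and hence share cells with them.
This contradiction proves the claim.

All cells lie within distance $L$ of the die, so
\[
(1-\eps)W(W-2)+\frac14\Bigl(\frac{W}{4L}\Bigr)^2\leq(W+2L)^2 .
\]
This fails for large $W$, because $1/(64L^2)>\eps$.
\end{proof}

\section{Implementation}

The algorithms have not been implemented.
Those of Theorems~\ref{thm:rows} and~\ref{thm:mixed} need only linear algebra, sorting, prefix sums and greedy sweeps.
The constants in Theorem~\ref{thm:main} grow very quickly as $\delta$ decreases, and its advantage over shelf packing is asymptotic.

\section{Conclusion}

We determined how closely rigid rectangles can follow an unbalanced transport plan on a large die without obstacles.
For standard cells the distance is constant, at the price of one cell width per row, so that 2D UOT solves legalization up to an additive constant.
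For arbitrary rectangles at density $1-\eps$, the worst-case distance is $\eps^{-1/2-o(1)}$, and two sizes of squares already force this exponent.

We do not know whether the factor $\eps^{-\delta}$ can be removed from Theorem~\ref{thm:main}.
Dies with fixed obstacles and boxes in three dimensions are not covered by our proofs.

\end{document}
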